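# The optimal number of spot checks for drift-tolerant certification with sequential trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spot-checking certifies a block of unmeasured quantum systems by measuring a random few of those emitted by a source with arbitrary memory. We determine how few checks suffice when the checking probability may respond to the data. The task is to certify, with error $\epsilon\le 1/4$, that a score in $[0,1]$ averages at least $q$ over a sufficiently long block, while accepting every source whose conditional mean never falls below $q+\Delta$. The cost is the expected number of checks on a fixed nominal i.i.d. source that has mean above $q$ and sometimes scores zero. As $\Delta\to0$, the optimal cost is $(1-\epsilon+o(1))\ln(1/\Delta)\,[\ln(1/\epsilon)+\ln\ln(1/\Delta)]/J$, with an explicit constant $J$. For $\epsilon\le1/8$, schedules that ignore the data cost $\Omega(\Delta^{-2})$, and estimation factors of one preassigned power cost $\Omega(\Delta^{-1})$ under every schedule. Existing methods can therefore be improved almost exponentially for this task. The bounded cost available under an i.i.d. assumption is unattainable.

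---

A source of quantum states usually has to meet a threshold. For example, the Bell pairs supplied to a network must have a prescribed average fidelity. A working source may exceed the threshold comfortably, but it can drift, and a run should not be lost while the source remains adequate. Each measurement destroys a state, so one would like to measure rarely while the source is good and more often when it becomes marginal. The certificate must stay valid even if an adversary controls the source and knows this policy.

Zhang, Seshadri and Knill [1] introduced estimation factors for spot-checking, which removed the independence assumption of Ref. [2]. They showed that a gap $\Delta$ between the true and certified averages is achievable with $O(\Delta^{-2}\ln(1/\epsilon))$ checks, however long the block is. Their framework allows the checking probability to change between trials, but one parameter, the power $\beta$, is fixed in advance. Navarro and Zambrano [3] obtained the same scaling with a constant checking probability and treated many observables at once. Related bounds hold for sampling classical streams against an adaptive adversary [4].

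For independent and identically distributed (i.i.d.) trials, one need not pay for the smallest margin one is prepared to tolerate. A sequential test stops when the evidence suffices, so its cost depends on the actual margin and stays bounded as $\Delta\to0$ [5–7]. Hart and Cîrstoiu [8] recently applied early stopping to quantum verification, assuming a constant conditional mean. A spot-checker cannot simply stop checking, because the source could then fail unnoticed.

Reducing inspection after a good record is an old idea in quality control [9,10], and Klaassen's credit scheme [11] is the closest antecedent of our protocol. Those schemes control long-run average outgoing quality, whereas we require a confidence statement about one block. Adaptive query probabilities also appear in anytime-valid risk control [12]. Mixtures over a martingale's exponent have recently been used for fully observed sequences in quantum key distribution [13]. To our knowledge, the number of checks needed in the present setting was not known.

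Here we find this number asymptotically, including its leading constant. The upper bound comes from a protocol that lowers $\beta$ as certified surplus accumulates. The lower bound comes from a source that makes many attempts to cheat while producing a record distributed exactly as that of the nominal source.

***Certification task.*** We use the trial model of Ref. [1]. Trial $i$ has a score $X_i\in[0,1]$ with past-conditional mean $\Theta_i$. The protocol chooses a probability $\omega_i$ from what it has observed. With this probability the trial is *checked* ($Y_i=0$) and $X_i$ is observed. Otherwise it is *released* for use ($Y_i=1$). Given the past, $X_i$ and $Y_i$ are independent.

The protocol may abort at any time, and it may accept when it has released $m$ trials. Let $N$ be the number of checks, and let

$$S=\sum_i Y_iU_i ,$$

where either $U_i=X_i$ throughout or $U_i=\Theta_i$ throughout. Every result holds for both choices.

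Fix $0<q<q+\Delta\le1$. We call a protocol

- *$\epsilon$-sound* if $\mathbb P(\text{accept},\,S<qm)\le\epsilon$ for every source;
- *$(\Delta,\eta)$-tolerant* if $\mathbb P(\text{accept})\ge1-\eta$ for every source with $\Theta_i\ge q+\Delta$ for all $i$.

Throughout,

$$M=\lceil\log_2(3/\Delta)\rceil,\qquad \Lambda=\ln(4M/\epsilon). \tag{1}$$

Thus $\Lambda=\ln(1/\epsilon)+\ln\ln(1/\Delta)+O(1)$ as $\Delta\to0$. We write $D_{\rm KL}$ for the Kullback–Leibler divergence and $d(p\|s)$ for its value on Bernoulli distributions.

***Constructing the protocol.*** We use a particular family of estimation factors. Given $\beta\in(0,1/2]$, $s\in[0,1]$ and $\lambda>0$ with $\lambda s\le1$, set

$$\omega=\frac{\beta}{\beta+\lambda},\qquad 
T=\begin{cases}1+\lambda(X-s),&Y=0,\\ e^{\beta(s-\beta)},&Y=1.\end{cases} \tag{2}$$

A check acts as a bet of size $\lambda$ that the score exceeds $s$. On average, each check is accompanied by $\lambda/\beta$ releases.

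Let $b=q+\Delta/3$, $s_0=q+2\Delta/3$ and $H_0=\Delta m/3$. Define the *balance* as

$$H_0+\sum_i Y_i(U_i-b),$$

with the sum taken over the trials so far. At the $m$'th release the balance equals $S-qm$. The protocol keeps a certified lower bound $H$ on the balance, called the *reserve*.

The power $\beta=\Lambda/H$ makes the statistical uncertainty comparable to the reserve. Winning enough bets triples the reserve, after which the checks can be three times sparser. The grid of bets below is a standard device [7], as is the division of the error among stages [14].

> **Protocol A.** Accept as soon as $m$ trials have been released. Start with $H=H_0$. While $H<m$, repeat the following *climb*.
>
> 1. Set $\beta=\Lambda/H$. For $k=1,\dots,M$, set $W_k=1$ and $\lambda^{(k)}=2^{-k}/s_0$. Write $W=M^{-1}\sum_kW_k$.
> 2. Check the next trial with probability $\beta/(\beta+\lambda)$, where $\lambda=\sum_k\lambda^{(k)}W_k/[M(1+W)]$.
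> 3. If a score $x$ is observed, multiply each $W_k$ by $1+\lambda^{(k)}(x-s_0)$.
> 4. If $\ln(1+W)\ge3\Lambda$, replace $H$ by $3H$ and end the climb. Otherwise return to step 2.
>
> Once $H\ge m$, release the remaining trials without checking.

**Theorem 1.** *Let $\epsilon\in(0,1)$ and $m\ge9\Lambda/\Delta^2$. Protocol A is $\epsilon$-sound and $(\Delta,0)$-tolerant. For every $p\ge q+\Delta$ and every source with $\Theta_i\ge p$ for all $i$,*

$$\mathbb E N\le\lceil\log_3(3/\Delta)\rceil\;\frac{6\Lambda+2\ln(M/q)}{d(p\,\|\,q+2\Delta/3)}. \tag{3}$$

The proof is in App. B. The protocol needs no calibration and does not know $p$. It never aborts, but on an inadequate source it may stall. Adding an abort rule does not affect soundness.

***The optimal cost.*** Fix a nominal discrete distribution $\nu$ on $[0,1]$ with mean $\theta>q$ and $\nu(0)>0$. This includes every pass/fail test whose pass probability lies in $(q,1)$. Let $N^*$ be the infimum of $\mathbb E_\nu N$ over all $\epsilon$-sound, $(\Delta,\eta)$-tolerant protocols, where $\mathbb E_\nu$ refers to i.i.d. scores with distribution $\nu$. Define

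$$J=\min\left\{\int_0^1D_{\rm KL}(\nu\|\mu^u)\,\frac{du}{u}\;:\;\int_0^1\operatorname{mean}(\mu^u)\,du\le q\right\}, \tag{4}$$

where $(\mu^u)$ ranges over measurable families of distributions on $[0,1]$. App. C gives the minimizer and shows that $0<J<\infty$. As $q\uparrow\theta$, one has $J\sim(\theta-q)^2/\operatorname{Var}_\nu(X)$.

**Theorem 2.** *Fix $q$ and $\nu$ as above. As $\Delta\to0$, uniformly over $\epsilon\in(0,1/4]$, $\eta\in[0,1/4]$ and $m\ge18\Lambda/\Delta^2$,*

$$N^*=\big(1-\epsilon-\eta+o(1)\big)\,\frac{\ln(1/\Delta)\,\big[\ln(1/\epsilon)+\ln\ln(1/\Delta)\big]}{J}. \tag{5}$$

In particular, Protocol A is optimal up to a factor depending only on $q$ and $\nu$. App. D attains the exact constant with a refinement tuned to $\nu$.

The lower bound, proved in App. E, has two ingredients. First, a source that acquires a deficit larger than $\Delta m$ can continue at quality $q+\Delta$. The deficit is never repaid, yet tolerance forces acceptance unless the protocol has already noticed something. The protocol must therefore guard every scale between $\Delta m$ and $m$ releases, which gives the factor $\ln(1/\Delta)$. Second, the source can conceal its failed attempts perfectly and try again at every scale. This gives the term $\ln\ln(1/\Delta)$.

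The next theorem, proved in App. F, shows which features make a logarithmic cost possible.

**Theorem 3.** *Fix $q$ and $\nu$ as above. There is $c_1>0$ such that the following holds for all sufficiently small $\Delta$, all $\epsilon\le1/8$, $\eta\le1/4$ and $m\ge9\Lambda/\Delta^2$, and every $\epsilon$-sound, $(\Delta,\eta)$-tolerant protocol.*

*(a) If the check decisions do not depend on the scores and the verdict is given only at the end, then $\mathbb E_\nu N\ge c_1\ln(1/\epsilon)/\Delta^2$.*

*(b) Suppose the protocol accepts only when the confidence bound of Ref. [1], with one power $\beta$ fixed in advance, is at least $qm$. Then $\mathbb E_\nu N\ge c_1\ln(1/\epsilon)/\Delta$, however the checking probabilities and estimation factors are adapted.*

*(c) Suppose the protocol also accepts, with probability at least $1-\eta$, every source whose conditional means over the $m$ released trials always average at least $q+\Delta$. Then $\mathbb E_\nu N\ge c_1\ln(1/\epsilon)/\Delta^2$.*

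***Application example.*** Let $X$ be the outcome of a projection onto a target state, so that $\Theta_i$ is the past-conditional fidelity. Take $q=0.8$, $\Delta=10^{-4}$, $\epsilon=0.01$ and $m=10^{10}$. By Eq. (3), Protocol A makes fewer than $1.6\times10^4$ checks on average while the fidelity stays at or above $0.9$. It still accepts with probability one if the fidelity drifts down to $0.8001$. By Eq. (F2), a schedule that ignores the scores needs more than $3\times10^7$ checks, even with $\eta=0.01$.

The margin can also be taken close to the shot-noise scale of the block. Let $\Delta=5\sqrt{(\ln\ln m)/m}$, with $\epsilon\le1/8$ fixed and $\eta=0$. As $m\to\infty$, the costs are:

| Protocols | Expected checks on the nominal source |
|---|---|
| Schedule independent of the scores | $\Omega(m/\ln\ln m)$ |
| Estimation factors of one fixed power | $\Omega(\sqrt{m/\ln\ln m})$ |
| Optimal | $(1-\epsilon+o(1))\,(\ln m)(\ln\ln m)/(2J)$ |

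***Discussion.*** These results are consistent with the asymptotic tightness established in Ref. [1], which concerns estimating the average to accuracy $\Delta$. The saving arises because a threshold can be certified without an accurate estimate. Theorem 3(c) marks the limit of this saving: it disappears if abrupt failures must be tolerated whenever the overall average is adequate.

The attack behind Theorem 2 uses only classical memory. For a projective pass/fail test, it can be carried out by preparing mixtures of one passing state and one failing state.

***Conclusion.*** For drift-tolerant certification, the optimal number of checks grows as $\ln(1/\Delta)\ln\ln(1/\Delta)$ at fixed error, with the constant in Eq. (5). Estimation factors attain this optimum when several powers are used in one run, and they cannot attain it with one preassigned power. We have not determined the optimum at fixed $\Delta$, for $\nu(0)=0$, or for scores bounded on only one side.

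## References

[1] Y. Zhang, A. Seshadri, and E. Knill, An efficient method for spot-checking quantum properties with sequential trials, arXiv:2602.08114.

[2] A. Gočanin, I. Šupić, and B. Dakić, Sample-efficient device-independent quantum state verification and certification, PRX Quantum **3**, 010317 (2022).

[3] M. Navarro and L. Zambrano, Certifying quantum states without independence assumptions, arXiv:2606.31913.

[4] O. Ben-Eliezer and E. Yogev, The adversarial robustness of sampling, arXiv:1906.11327.

[5] A. Wald, *Sequential Analysis* (Wiley, 1947).

[6] H. Robbins and D. Siegmund, The expected sample size of some tests of power one, Ann. Statist. **2**, 415 (1974).

[7] I. Waudby-Smith and A. Ramdas, Estimating means of bounded random variables by betting, J. R. Stat. Soc. B **86**, 1 (2024).

[8] O. Hart and C. Cîrstoiu, Efficient estimation and verification of quantum properties by stopping early, arXiv:2612.06471.

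[9] H. F. Dodge, A sampling inspection plan for continuous production, Ann. Math. Statist. **14**, 264 (1943).

[10] C. Derman, M. V. Johns, Jr., and G. J. Lieberman, Continuous sampling procedures without control, Ann. Math. Statist. **30**, 1175 (1959).

[11] C. A. J. Klaassen, Credit in acceptance sampling on attributes, Technometrics **43**, 212 (2001).

[12] Z. Xu, N. Karampatziakis, and P. Mineiro, Active, anytime-valid risk controlling prediction sets, arXiv:2406.10490.

[13] V. Mannalath, V. Zapatero, K. Tamaki, and M. Curty, Quantum key distribution beyond stationary channels, arXiv:2607.17690.

[14] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, Time-uniform, nonparametric, nonasymptotic confidence sequences, Ann. Statist. **49**, 1055 (2021).

[15] J. Ville, *Étude critique de la notion de collectif* (Gauthier-Villars, 1939).

[16] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. **58**, 13 (1963).

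[17] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information* (MIT Press, 1995).

# Appendix

## A. Notation and preliminaries

All distributions of scores and of the protocol's coins are discrete. As in Ref. [1], the past of a trial includes all earlier variables, observed or not, and in particular the source's internal variables.

The *record* consists of the check decisions, the checked scores and the protocol's coins. The protocol acts on the record alone. The sources used in our lower bounds never read the protocol's coins, so keeping those coins private does not help. The *position* of a trial is the number of releases before it.

In Apps. C–F, $q$ and $\nu$ are fixed as in Theorem 2. For $0\le p\le\theta$, the distribution

$$\nu_p=(p/\theta)\,\nu+(1-p/\theta)\,\delta_0$$

has mean $p$. All $o(\cdot)$ and $O(\cdot)$ terms refer to $\Delta\to0$, unless stated otherwise. They may depend on $q$, $\nu$ and explicitly fixed constants, but they are uniform in $\epsilon$, $\eta$, $m$ and the protocol. Note that $\Lambda\ge\ln M\to\infty$.

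We use two standard inequalities.

- Ville's inequality [15]: a non-negative supermartingale starting at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$.
- Hoeffding's inequality [16]: a sum of $m$ independent $[0,1]$-valued variables exceeds its mean by $t\ge0$ or more with probability at most $e^{-2t^2/m}$.

## B. Soundness and cost of Protocol A

The following lemma is a time-uniform form of the estimation-factor theorem of Ref. [1], specialized to Eq. (2).

**Lemma B.1.** *Consider a stage that begins at a stopping time, with $\beta$ fixed at its start. Let $\omega_i$ and $T_i$ be given by Eq. (2), with $\lambda$ and $s$ chosen from the record before each trial. Conditional on the past of the stage, with probability at least $1-\alpha$, the inequality*

$$\sum_i Y_iU_i\ \ge\ \frac1\beta\Big(\sum_i\ln T_i-\ln\frac1\alpha\Big) \tag{B1}$$

*holds at all times during the stage. The sums run over the trials of the stage so far.*

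*Proof.* For $|y|\le\beta\le1/2$ we have $e^{y-\beta^2}\le e^{y-y^2}\le1+y$. Take $y=-\beta(U-s)$. Conditional independence of $X$ and $Y$ gives

$$\mathbb E\big(Te^{-\beta YU}\mid\text{past}\big)\le\omega\,[1+\lambda(\Theta-s)]+(1-\omega)\,[1-\beta(\Theta-s)]=1,$$

because $\omega\lambda=(1-\omega)\beta$. Hence $\prod_iT_ie^{-\beta Y_iU_i}$ is a non-negative supermartingale, and Ville's inequality applies. ∎

**Lemma B.2.** *Let $m\ge9\Lambda/\Delta^2$, and start a climb with $H\ge H_0$. Conditional on the past of the climb, the following hold.*

*(i) If the balance starts at $H$ or more, then with probability at least $1-\epsilon/(2M)$ it stays positive during the climb and is at least $3H$ if the climb is completed.*

*(ii) If $\Theta_i\ge p\ge q+\Delta$ for all $i$, the expected number of checks in the climb is at most $[6\Lambda+2\ln(M/q)]/d(p\|s_0)$.*

*Proof.* (i) We have $\beta\le\Lambda/H_0\le\Delta/3$ and $0<\lambda s_0\le1/2$, so Lemma B.1 applies with $s=s_0$.

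By the choice of $\lambda$, a check with score $x$ multiplies $1+W$ by exactly $1+\lambda(x-s_0)$. The factors from checks therefore have product $(1+W)/2$. Each release contributes the factor $e^{\beta(s_0-\beta)}\ge e^{\beta b}$. With $\alpha=\epsilon/(2M)=2e^{-\Lambda}$, Eq. (B1) gives

$$\sum_iY_i(U_i-b)\ge\frac H\Lambda\big(\ln(1+W)-\Lambda\big).$$

The balance is thus at least $H\ln(1+W)/\Lambda$. This is positive, and it is at least $3H$ when the climb ends.

(ii) Define

$$f(\lambda)=p\ln\big(1+\lambda(1-s_0)\big)+(1-p)\ln(1-\lambda s_0).$$

The function $x\mapsto\ln(1+\lambda^{(k)}(x-s_0))$ is concave and increasing on $[0,1]$. Its conditional expectation is therefore at least $f(\lambda^{(k)})$.

The function $f$ is concave, with $f(0)=0$ and $f(\lambda^*)=d(p\|s_0)$ at $\lambda^*=(p-s_0)/[s_0(1-s_0)]$. Since $\Delta/3\le\lambda^*s_0\le1$, some grid point satisfies $\lambda^{(k)}\in[\lambda^*/2,\lambda^*]$. For this $k$, concavity gives $f(\lambda^{(k)})\ge d(p\|s_0)/2$. It follows that

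$$\ln W_k-\tfrac12\,d(p\|s_0)\times(\text{number of checks so far in the climb})$$

is a submartingale starting at $0$.

Before the climb ends, $W_k\le MW<Me^{3\Lambda}$. One check multiplies $W_k$ by at most $1/s_0\le1/q$. Hence $\ln W_k\le3\Lambda+\ln(M/q)$ throughout. Optional stopping at bounded times and monotone convergence give (ii). ∎

*Proof of Theorem 1.* There are at most $\lceil\log_3(3/\Delta)\rceil\le M$ climbs. By Lemma B.2(i) and a union bound, with probability at least $1-\epsilon$ the balance stays positive during all of them and is at least the reserve after each. Once the reserve reaches $m$, the remaining releases cannot exhaust the balance. This proves soundness.

Lemma B.2(ii) gives Eq. (3). In particular, $N$ is almost surely finite when $\Theta_i\ge q+\Delta$ for all $i$. Every other trial is a release, so the protocol accepts almost surely. ∎

## C. The constant $J$

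For $\lambda\ge0$, let $\kappa=\kappa(\lambda)$ solve $\mathbb E_\nu[1/(\kappa+\lambda X)]=1$. The left-hand side is continuous and strictly decreasing in $\kappa$. It is at least $1$ at $\kappa=\nu(0)$ and at most $1$ at $\kappa=1$. The solution is therefore unique, lies in $[\nu(0),1]$, and is continuous and decreasing in $\lambda$. Define

$$\mu_\lambda(x)=\frac{\nu(x)}{\kappa+\lambda x},\qquad s(\lambda)=\operatorname{mean}(\mu_\lambda),\qquad K(\lambda)=D_{\rm KL}(\nu\|\mu_\lambda).$$

Summing $(\kappa+\lambda x)\mu_\lambda(x)$ over $x$ gives $\kappa=1-\lambda s(\lambda)$. Thus, on the support of $\nu$,

$$\nu(0)\le\frac{\nu(x)}{\mu_\lambda(x)}=1+\lambda\big(x-s(\lambda)\big)\le1+\lambda. \tag{C1}$$

The functions $s$ and $K$ are continuous, with $s(0)=\theta$ and $s(\lambda)\le1/\lambda$. Since $\lambda/\kappa$ is strictly increasing, the ratio $\mu_{\lambda'}(x)/\mu_\lambda(x)$ is strictly decreasing in $x$ when $\lambda'>\lambda$. As $\nu$ is not a point mass, $s$ is strictly decreasing. Also, $\ln(1+y)\le y$ gives

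$$0<K(\lambda)\le\lambda\big(\theta-s(\lambda)\big)\qquad(\lambda>0),$$

so $K(\lambda)/\lambda$ extends continuously to $\lambda=0$ with value $0$.

**Lemma C.1.** *There is a unique $\lambda_0>0$ with $\int_0^1s(\lambda_0u)\,du=q$. The minimum in Eq. (4) is attained by $\mu^u=\mu_{\lambda_0u}$, and*

$$J=\int_0^{\lambda_0}\frac{K(\lambda)}{\lambda}\,d\lambda\in(0,\infty). \tag{C2}$$

*Proof.* The integral $\int_0^1s(\lambda u)\,du$ decreases continuously and strictly from $\theta$ to $0$ as $\lambda$ grows. This gives $\lambda_0$. For any $\mu$ with finite divergence from $\nu$,

$$D_{\rm KL}(\nu\|\mu)-K(\lambda)=\mathbb E_\nu\ln\frac{\mu_\lambda}{\mu}\ge1-\sum_x\mu(x)(\kappa+\lambda x)=\lambda\big(s(\lambda)-\operatorname{mean}(\mu)\big).$$

Set $\mu=\mu^u$ and $\lambda=\lambda_0u$, divide by $u$, and integrate. For every feasible family, the right-hand side integrates to a non-negative number. ∎

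Let $\sigma^2=\operatorname{Var}_\nu(X)$. Expanding the defining equation at $\lambda=0$ gives $s(\lambda)=\theta-\sigma^2\lambda+O(\lambda^2)$ and $K(\lambda)=\sigma^2\lambda^2/2+O(\lambda^3)$. Hence $\lambda_0\sim2(\theta-q)/\sigma^2$ and $J\sim(\theta-q)^2/\sigma^2$ as $q\uparrow\theta$.

## D. Attaining the optimal constant

The checking probability in Eq. (2) depends only on $\lambda/\beta$. One sequence of checks can therefore support estimation factors of many powers at once. We use this in a second type of stage, whose checking probability is roughly inversely proportional to the number of releases.

Let $\phi(\lambda)=s(\lambda)+K(\lambda)/\lambda$. This function is continuous on $[0,\infty)$, and Lemma C.1 gives

$$\int_0^1\phi(\lambda_0u)\,du=q+J/\lambda_0. \tag{D1}$$

We fix the following constants, independently of $\Delta$.

- Choose $\rho>1/J$, and set $c=(J-1/\rho)/(4\lambda_0)$.
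- Choose $\zeta\in(0,1)$ so that $\phi$ varies by at most $c$ on every subinterval of $[0,2\lambda_0]$ of length $\lambda_0\zeta$.
- Choose an integer $r$ with $G:=c(1+c)^r\ge2$.

A *sprint with stake $H$* proceeds as follows. After $j$ releases in the sprint, the checking probability is given by

$$\frac{\omega}{1-\omega}=g_j:=\frac{\rho\Lambda}{j+\zeta H}.$$

There are checkpoints immediately after $n_\ell=\lceil(1+c)^\ell H\rceil$ releases, for $\ell=0,\dots,r$. At the checkpoint $n=n_\ell$, evaluate the factors of Eq. (2) on all trials of the sprint so far, using

$$\beta=\frac{\lambda_0\rho\Lambda}{n},\qquad\lambda=\lambda_{n,j}:=\frac{\lambda_0(j+\zeta H)}{n},\qquad s=s(\lambda_{n,j}).$$

These choices agree with the checking probabilities, since $\beta/\lambda_{n,j}=g_j$. Compute

$$L_\ell=\frac1\beta\Big(\sum_i\ln T_i-\Lambda-\ln(r+1)\Big).$$

The checkpoint is passed if $L_\ell\ge(b+c)n_\ell$. The sprint stops at the first checkpoint that is not passed. It *succeeds* if all checkpoints are passed.

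> **Protocol B.** Accept as soon as $m$ trials have been released. Start with $H=H_0$. While $H<m$, repeat the following *round*, in which $H$ denotes the reserve at the start of the round.
>
> 1. Perform a climb, which raises the reserve to $3H$.
> 2. Perform a sprint with stake $H$.
> 3. Set the reserve to $GH$ if the sprint succeeds, and to $2H$ otherwise.
>
> Once the reserve is at least $m$, release the remaining trials without checking.

**Proposition D.1.** *For sufficiently small $\Delta$ and $m\ge9\Lambda/\Delta^2$, Protocol B is $\epsilon$-sound and $(\Delta,0)$-tolerant. Moreover,*

$$\mathbb E_\nu N\le(1+o(1))\Big(\rho+\frac{C}{\ln G}\Big)\Lambda\ln(1/\Delta), \tag{D2}$$

*where $C$ does not depend on $r$.*

*Proof.* We have $H\ge H_0\ge3\Lambda/\Delta$. Thus $H\to\infty$, and the sprint parameters $\beta$ and $g_j$ are $o(1)$, uniformly over rounds. Together with Eq. (C1), this shows that Lemma B.1 applies.

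*Soundness.* With conditional probability at least $1-e^{-\Lambda}\ge1-\epsilon/(2M)$, every $L_\ell$ computed in a sprint is a correct lower bound on the sum over its first $n_\ell$ releases. Assume this event.

Up to the first checkpoint, the balance falls by at most $bn_0\le H$, where we used $b\le\theta<1$ and that $H$ is large. Between a passed checkpoint $\ell$ and the next one, the net change in the balance since the start of the sprint is at least

$$cn_\ell-(n_{\ell+1}-n_\ell)\ge-1\ge-H.$$

A sprint starting from a balance of at least $3H$ therefore keeps the balance at or above $2H$. On success, the balance gains at least $cn_r\ge GH$. Step 3 is thus justified.

Each round at least doubles the reserve, so there are at most $M$ rounds. A union bound over their $2M$ stages proves soundness.

*Cost of a round.* In a sprint, the number of checks between releases $j$ and $j+1$ is geometric with mean $g_j$. For any source, the expected cost of a sprint is at most

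$$\sum_{j<n_r}g_j\le g_0+\rho\Lambda\ln\frac{n_r+\zeta H}{\zeta H}\le1+\rho\Lambda\ln\frac{3G}{c\zeta}. \tag{D3}$$

Together with Lemma B.2(ii), this proves tolerance. It also shows that under $\nu$ a round has conditional expected cost at most $(\rho\ln G+C)\Lambda$, with $C$ independent of $r$.

*Number of rounds.* Under $\nu$, imagine the sprint continued to $n_r$ releases regardless of any stopping rule. By Eq. (C1), a check made after $j$ releases contributes $K(\lambda_{n,j})$ on average to $\sum_i\ln T_i$. Hence, for $n=n_\ell$,

$$\mathbb E\,\frac{L_\ell}{n}=\frac1n\sum_{j<n}\phi(\lambda_{n,j})-\beta-\frac{\Lambda+\ln(r+1)}{\lambda_0\rho\Lambda}.$$

Since $0\le\lambda_{n,j}-\lambda_0j/n\le\lambda_0\zeta$, the choice of $\zeta$ and Eq. (D1) give

$$\mathbb E\,\frac{L_\ell}{n}\ge q+\frac{J}{\lambda_0}-c-\frac1{\lambda_0\rho}-o(1)=q+3c-o(1).$$

The contributions of different $j$ are independent, and $|\ln T_i|$ is bounded on checks by Eq. (C1). The variance of $\sum_i\ln T_i$ is therefore $O\big(\sum_j(g_j+2g_j^2)\big)=O(\Lambda)$. Dividing by $(\beta n)^2=(\lambda_0\rho\Lambda)^2$ gives $\operatorname{Var}(L_\ell/n)=O(1/\Lambda)$. Since $b\to q$ and $r$ is fixed, Chebyshev's inequality shows that the sprint succeeds with probability $1-o(1)$.

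Count a round in which the $m$'th release occurs as successful. At most $\lceil\ln(3/\Delta)/\ln G\rceil$ rounds can be successful, and each round is successful with conditional probability $1-o(1)$. The expected number of rounds is thus at most $(1+o(1))\ln(1/\Delta)/\ln G$. Multiplying by the cost per round gives Eq. (D2). ∎

*Proof of the upper bound in Theorem 2.* Randomize at the start as follows.

- With probability $\eta$, abort.
- With probability $\epsilon-\epsilon/\Lambda$, release $m$ trials without checking and accept.
- Otherwise, run Protocol B with error $\epsilon/\Lambda$.

The last option replaces $\Lambda$ by $\Lambda+\ln\Lambda\le2\Lambda$, so its condition on $m$ is met. The resulting protocol is $\epsilon$-sound and $(\Delta,\eta)$-tolerant. Its cost is at most $1-\epsilon-\eta+o(1)$ times the right-hand side of Eq. (D2). After taking $\Delta\to0$, let $r\to\infty$ and then $\rho\downarrow1/J$. ∎

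## E. Lower bound for arbitrary protocols

Write $N_0=\Lambda\ln(1/\Delta)/J$. We prove a bound on the distribution of $N$.

**Proposition E.1.** *Fix $\xi\in(0,1/6)$. For $m\ge9\Lambda/\Delta^2$, every $\epsilon$-sound, $(\Delta,\eta)$-tolerant protocol satisfies*

$$\mathbb P_\nu\big(N\le(1-6\xi)N_0\big)\le\epsilon+\eta+o(1).$$

This implies $\mathbb E_\nu N\ge(1-6\xi)(1-\epsilon-\eta-o(1))N_0$. Since $\xi$ is arbitrary, it completes the proof of Theorem 2.

### 1. Weak windows

Choose $\lambda_1>\lambda_0$ such that $J_1:=\int_0^{\lambda_1}K(\lambda)\,d\lambda/\lambda\le(1+\xi)J$. Define $\gamma\in(0,1/3)$ and $D$ by

$$\int_0^1s(\lambda_1u)\,du=q-3\gamma,\qquad D=\frac{\ln(1/\gamma)}{\xi}.$$

Let $t_\ell=(\Delta m/\gamma)e^{\ell D}$ and $M_1=\lfloor\ln(\gamma/\Delta)/D\rfloor$, so that $t_{M_1}\le m$.

For $\ell=1,\dots,M_1$, we will choose an endpoint $\tau_\ell\in[t_\ell e^{-(1-\xi)D},\,t_\ell]$. *Window $\ell$* consists of the trials with positions $j\in[\gamma\tau_\ell,\tau_\ell)$. These positions lie in $[t_{\ell-1},t_\ell)$, so the windows are disjoint. The window is *completed* at release number $\lceil\tau_\ell\rceil$.

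Assign to position $j$ of window $\ell$ the parameter $\lambda=\lambda_1j/\tau_\ell\in[\gamma\lambda_1,\lambda_1)$. Over the checks in this window, form the running product and sum

$$Z_\ell=\prod\frac{\mu_\lambda(x)}{\nu(x)},\qquad F_\ell=\sum K(\lambda).$$

Call the window *weak* if it is completed, $Z_\ell<\Lambda$ throughout, and the final value of $Z_\ell$ is at least $e^{-(1-\xi)\Lambda}$. Set $M'=\lceil\xi M_1/4\rceil$.

**Lemma E.2.** *For every protocol, the endpoints can be chosen so that the event*

$$\mathcal E=\{\text{at least }M'\text{ windows are weak, or the protocol does not accept}\}$$

*satisfies $\mathbb P_\nu(\mathcal E)\ge\mathbb P_\nu(N\le(1-6\xi)N_0)-o(1)$.*

*Proof.* Draw each $\ln\tau_\ell$ uniformly from its allowed interval, independently of the others and of the run. Call a window *light* if the final value of $F_\ell$ is at most $(1-2\xi)\Lambda$.

First fix an accepting record with $N\le(1-6\xi)N_0$. All its windows are completed. A check at position $j$ can belong to the window of only one index $\ell$. Its expected contribution to $\sum_\ell F_\ell$ is at most

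$$\frac1{(1-\xi)D}\int_j^\infty K(\lambda_1j/\tau)\,\frac{d\tau}\tau\le\frac{J_1}{(1-\xi)D}.$$

We have $(1-6\xi)(1+\xi)/(1-\xi)\le1-4\xi$ and $M_1\sim\ln(1/\Delta)/D$. So, for small $\Delta$, the expectation of $\sum_\ell F_\ell$ is at most $(1-3\xi)\Lambda M_1$.

By Markov's inequality, the expected number of light windows is at least $\xi M_1$. Given the record, the windows are light independently. By Chebyshev's inequality, at least $\xi M_1/2$ of them are light, except with probability $O(1/M_1)$.

Next fix the endpoints and let the record be random. Under $\nu$, the process $Z_\ell$ is a non-negative martingale starting at $1$. It reaches $\Lambda$ with probability at most $1/\Lambda$.

The process $-\ln Z_\ell-F_\ell$, indexed by checks, is a martingale with bounded increments, by Eq. (C1). Since $K$ has a positive minimum on $[\gamma\lambda_1,\lambda_1]$, a light window contains $O(\Lambda)$ checks. By Kolmogorov's maximal inequality, the martingale exceeds $\xi\Lambda$ within that many checks with probability $O(1/\Lambda)$.

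Hence each window is completed and light but not weak with probability $O(1/\Lambda)$. By Markov's inequality, more than $\xi M_1/4$ windows are of this kind with probability $O(1/\Lambda)$.

Combining the two estimates, the probability of accepting with $N\le(1-6\xi)N_0$ and fewer than $M'$ weak windows is $o(1)$, averaged over the endpoints. Some fixed choice of endpoints does at least as well. ∎

Fix these endpoints. Let $O_k$ be the event that a $k$'th weak window is completed. Let $\mathbb P_k$ describe the source that draws from $\nu$ until that moment and from $\nu_{q+\Delta}$ afterwards. This source has $\Theta_i\ge q+\Delta$ throughout, and its record agrees in law with the nominal one until $O_k$ occurs. Tolerance gives

$$\mathbb P_k(O_k,\text{no acceptance})+\mathbb P_\nu(O_k^c,\text{no acceptance})\le\eta.$$

Since $\mathbb P_k(O_k)=\mathbb P_\nu(O_k)$, it follows that

$$\mathbb P_k(O_k,\text{accept})\ge\mathbb P_\nu(\mathcal E)-\eta\qquad(1\le k\le M'). \tag{E1}$$

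### 2. A source that conceals its attempts

The attacking source holds a hidden flag and cheats while the flag is on. While the flag is off, it compensates so that the observed scores keep the distribution $\nu$. This is an instance of the splitting of posteriors used in games of incomplete information [17].

Let $w=\Lambda^{-2}e^{-(1-\xi)\Lambda}$. Until it *commits*, the source acts as follows.

1. Outside the windows, it draws from $\nu$.
2. At the start of each window, it sets a fresh flag, which is on with probability $\Lambda^{-2}$.
3. In window $\ell$, let $\pi=Z_\ell/\Lambda^2$, using the current value of $Z_\ell$. If the flag is on, the source draws from $\mu_\lambda$. If it is off, the source draws from $(\nu-\pi\mu_\lambda)/(1-\pi)$. If $Z_\ell$ ever reaches $\Lambda$, it instead draws from $\nu$ for the rest of the window.
4. When a weak window is completed with the flag on, it commits with probability $w/\pi$.

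After committing, it draws from $\nu_{q+\Delta}$ forever.

Step 3 is well defined for small $\Delta$, because $\pi<1/\Lambda\le\nu(0)$ and Eq. (C1) give $\pi\mu_\lambda\le\nu$. Step 4 is well defined because $\pi\ge w$ at the end of a weak window. Write $\mathbb Q$ for probabilities under this source.

**Lemma E.3.** *For every $k\ge1$,*

$$\mathbb Q(\text{commit at the }k\text{'th weak window, accept})=w(1-w)^{k-1}\,\mathbb P_k(O_k,\text{accept}).$$

*Proof.* Condition on the record and on no commitment so far. We claim that, within a window in which $Z_\ell$ has stayed below $\Lambda$, the flag is on with probability $\pi$.

This holds at the start of the window. The protocol's actions depend only on the record, so they leave this probability unchanged. A checked score has distribution

$$\pi\mu_\lambda+(1-\pi)\,\frac{\nu-\pi\mu_\lambda}{1-\pi}=\nu.$$

On observing $x$, Bayes' rule changes $\pi$ to $\pi\mu_\lambda(x)/\nu(x)$, which is the new value of $Z_\ell/\Lambda^2$. The claim follows by induction.

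Thus, until commitment, every checked score has conditional distribution $\nu$. At the end of each weak window, the conditional probability of committing is $\pi\cdot(w/\pi)=w$, whatever the record is.

Let $h$ be a record ending with the completion of the $k$'th weak window. The probability of producing $h$ and committing at that moment is $w(1-w)^{k-1}\mathbb P_\nu(h)$. From then on, the source behaves as under $\mathbb P_k$. Summing over $h$ proves the lemma. ∎

### 3. Proof of Proposition E.1

Suppose the source commits at a window with endpoint $\tau$ and the protocol releases $m$ trials. We bound the conditional means of the released trials in three groups.

- Positions before the window contribute at most $\gamma\tau+1$.
- The flag was on throughout the window. Since $s$ is decreasing, the window contributes at most $\sum_{1\le j<\tau}s(\lambda_1j/\tau)\le(q-3\gamma)\tau$.
- Later positions contribute at most $(q+\Delta)(m-\tau)$.

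Since $\gamma\tau\ge t_0\ge\Delta m$,

$$\sum_iY_i\Theta_i\le qm+\Delta m-2\gamma\tau+1\le qm-(\Delta m-1).$$

For $U=\Theta$, this already gives $S<qm$.

For $U=X$, note that neither the protocol nor the source uses the released scores. Given the record and the source's flags and commitment, these scores are independent with means $\Theta_i$. By Hoeffding's inequality, $S<qm$ except with probability $e^{-2(\Delta m-1)^2/m}=o(1)$.

We may assume $\mathbb P_\nu(\mathcal E)>\eta$, since otherwise Lemma E.2 already gives the result. Soundness, Lemma E.3 and Eq. (E1) yield

$$\epsilon\ge(1-o(1))\,\big[1-(1-w)^{M'}\big]\,\big(\mathbb P_\nu(\mathcal E)-\eta\big).$$

Using $1-(1-w)^{M'}\ge wM'/(1+wM')$, we obtain

$$\mathbb P_\nu(\mathcal E)\le\eta+(1+o(1))\Big(\epsilon+\frac{\epsilon}{wM'}\Big).$$

Finally, $\epsilon=4Me^{-\Lambda}$ and $M/M'=O(1)$, so

$$\frac{\epsilon}{wM'}=\frac{4M}{M'}\,\Lambda^2e^{-\xi\Lambda}=o(1).$$

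Lemma E.2 completes the proof. ∎

## F. Comparison to restricted protocols

We use Wald's change-of-measure argument [5]. Consider two sources that draw each score from a distribution determined by its position. Suppose that, at each position where they differ, the divergence of the first distribution from the second is at most $I$. Let $N'$ count the checks at those positions, and let $x$ and $y$ be the two acceptance probabilities.

The protocol's own probabilities cancel in the likelihood ratio of the records. The chain rule and data processing therefore give

$$I\;\mathbb E N'\ge d(x\|y)\ge x\ln(1/y)-\ln2, \tag{F1}$$

with the expectation taken under the first source. If $x\ge3/4$, $y\le2\epsilon$ and $\epsilon\le1/8$, the right-hand side is at least $\tfrac16\ln(1/\epsilon)$.

We also note a consequence of soundness. If a source of this type has released means summing to $(q-\Delta)m$, Hoeffding's inequality bounds its acceptance probability by $\epsilon+e^{-2\Delta^2m}\le2\epsilon$.

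*Proof of Theorem 3.* (a) Compare the i.i.d. sources $\nu_{q+\Delta}$ and $\nu_{q-\Delta}$. The distribution of $N$ is the same for every source, so Eq. (F1) gives

$$\mathbb E_\nu N\ge\frac{d(1-\eta\,\|\,2\epsilon)}{D_{\rm KL}(\nu_{q+\Delta}\|\nu_{q-\Delta})}. \tag{F2}$$

By data processing, the denominator is at most $d\big((q+\Delta)/\theta\,\|\,(q-\Delta)/\theta\big)=O(\Delta^2)$.

(b) An estimation factor of power $\beta$ is a non-negative function $T_i$ of the observed data that satisfies $\mathbb E(T_ie^{-\beta Y_iU_i}\mid\text{past})\le1$ for every source. The confidence bound of Ref. [1] is $(\sum_i\ln T_i+\ln\epsilon)/\beta$. Acceptance therefore requires $\prod_iT_i\ge e^{\beta qm}/\epsilon$.

For an i.i.d. source of mean $p$, the process $\prod_iT_ie^{-\beta pY_i}$ is a supermartingale. When $U=X$, this follows from Jensen's inequality. Ville's inequality gives

$$\mathbb P_{\nu_p}(\text{accept})\le\epsilon\,e^{\beta(p-q)m}. \tag{F3}$$

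At $p=q+\Delta$, tolerance forces

$$\beta\Delta m\ge\ln\frac{1-\eta}{\epsilon}\ge\tfrac12\ln(1/\epsilon).$$

Now compare $\nu$ with $\nu_{q/2}$. Their divergence is at most $\ln(2\theta/q)$, and the source $\nu$ is accepted with probability at least $3/4$. Eqs. (F1) and (F3) give

$$\ln(2\theta/q)\;\mathbb E_\nu N\ge\frac34\Big(\frac{\beta qm}2+\ln\frac1\epsilon\Big)-\ln2\ge\frac{3q}{16}\,\frac{\ln(1/\epsilon)}{\Delta}.$$

(c) Let $n=\lceil(q+\Delta)m/\theta\rceil\le m$ and $p=(q-\Delta)m/n=\theta-O(\Delta)$. At positions below $n$, let the first source draw from $\nu$ and the second from $\nu_p$. Both score zero afterwards.

By hypothesis, the first source is accepted with probability at least $1-\eta$. The second is accepted with probability at most $2\epsilon$. Put $t=1-p/\theta=O(\Delta)$. Bounding the divergence by the $\chi^2$ divergence gives

$$D_{\rm KL}(\nu\|\nu_p)\le t^2\Big(\frac1{\nu(0)}+\frac1{1-t}\Big)=O(\Delta^2).$$

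The number of checks at positions below $n$ has the same distribution under the first source as under the nominal source. Eq. (F1) now gives the stated bound. ∎
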